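# Kriging Weights for the Brownian Sheet on Curves and Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the Brownian sheet is observed on a smooth separation line, its Kriging predictor is known to be the integral of the data against a measure of weights. We prove that finite weights exist on every compact $C^2$ curve of the open quadrant, closed or not. More generally, they exist on every curve which is locally the graph, over a coordinate axis, of a function whose slope has bounded variation. The conditional law is then defined for all continuous data and depends continuously on them. For curves in general position, our condition is also necessary for this continuity. With three or more parameters, continuity fails for every closed $C^1$ hypersurface. As an application, we compute the atoms of the weights on a strictly convex curve. On a typical ellipse they are dense.

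*Keywords:* Kriging, Brownian sheet, prediction problem, regular conditional probability, product exponential covariance, Kato's inequality, total curvature, chess billiard

---

## 1. Introduction

A Kriging predictor based on finitely many observations is a weighted sum of the data. With infinitely many observations it remains an orthogonal projection, but the weights may cease to exist. We begin by making this question precise.

Let $\mathcal X=[0,T]^N$ and let $(B_x)_{x\in\mathcal X}$ be the Brownian sheet, with covariance $K(x,x')=\prod_i (x_i\wedge x_i')$. Let $\mathcal S$ be a compact subset of $(0,T)^N$. We denote by $M(\mathcal S)$ the space of finite signed measures on $\mathcal S$ with the total variation norm, and we write $K\nu=\int K(\cdot,t)\,\nu(dt)$.

A measure $\lambda_x\in M(\mathcal S)$ is a *Kriging weight* at $x$ if

$$\mathbb E\left(B_x\,\middle|\,B_s,\ s\in\mathcal S\right)=\int_{\mathcal S}B_s\,\lambda_x(ds). \tag{1}$$

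This is equivalent to the Kriging equation

$$K\lambda_x=K(x,\cdot)\quad\text{on }\mathcal S. \tag{2}$$

The identity $\iint K\,d\nu\,d\nu=\int_{\mathcal X}\nu(\{t\ge u\})^2du$ shows that $\nu\mapsto K\nu|_{\mathcal S}$ is injective on $M(\mathcal S)$. So there is at most one weight. We call $\mathcal S$ *stable* if $\lambda_x$ exists for all $x$ and

$$\Lambda(\mathcal S)=\sup_{x\in\mathcal X}\|\lambda_x\|<+\infty .$$

Suppose that $\mathcal S$ is stable. By compactness and uniqueness, $x\mapsto\lambda_x$ is weak\* continuous, and $\lambda_s=\delta_s$ for $s\in\mathcal S$. Every $y\in C(\mathcal S)$ thus has a continuous interpolator

$$m_y(x)=\int_{\mathcal S}y\,d\lambda_x,\qquad \sup_{\mathcal X}|m_y|\le\Lambda(\mathcal S)\sup_{\mathcal S}|y|. \tag{3}$$

The residual $\epsilon=B-m_B$ is independent of the observations. The laws of $m_y+\epsilon$ therefore form a regular conditional probability which is weakly continuous in $y$. Conversely, LaGatta [4, theorem 3] proved that such a continuous version can exist only if $\sup_{\mathcal X}|K\nu|\le C\sup_{\mathcal S}|K\nu|$ for all $\nu\in M(\mathcal S)$. By the Hahn–Banach theorem, this inequality implies stability.

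Conditioning on an infinite set has been treated in general by spectral series in Bay and Gauthier [1], and by other methods in [5, 6, 7]. These constructions apply to almost every sample path, or to data in a reproducing kernel Hilbert space. They do not say which sets are stable.

For $N=2$, Dalang and Russo [2] solved the prediction problem on a *separation line*, that is, a single non-increasing curve. Bay and Gauthier [1] put the solution in the form (1) when this line is $C^2$. For the quarter-circle, they noted that it makes sense for all continuous data vanishing on the axes. Both calculations use the fact that the sheet is a one-parameter Markov process along such a line. For general Jordan curves, Dalang and Walsh [3] characterized the conditional independence of the inside and the outside, which is a different question. To our knowledge, the existence of weights was not known even for a full circle.

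The difficulty is that two points of $\mathcal S$ on the same horizontal or vertical line interact at leading order, however far apart they are. A singularity of the weight therefore propagates along all chains of horizontal and vertical chords. The same chains cause the small divisors of the Dirichlet problem for the wave equation [8]. On a non-convex curve they also branch.

In this paper, we show that this propagation is controlled in total variation by a one-dimensional form of Kato's inequality [9]. Section 2 draws three conclusions.

- All smooth plane curves are stable (theorem 2.1).
- Among plane curves in general position, the stable ones have an exact local description (theorem 2.2).
- No smooth closed hypersurface is stable when $N\ge3$ (theorem 2.3).

Section 3 illustrates the first result on convex curves.

## 2. Main results

Until theorem 2.3 we take $N=2$, except in lemma 2.1 and formula (8). A *curve* is a finite disjoint union of compact simple arcs and Jordan curves in $(0,T)^2$. Consider the following condition.

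**(G)** *Near each of its points, $\mathcal S$ is the graph, over an interval of one of the two coordinate axes, of a Lipschitz function whose derivative has bounded variation.*

It holds for every $C^2$ curve and every convex $C^1$ curve. It allows $\mathcal S$ to meet a horizontal or vertical line infinitely often.

Assume (G) and parametrize $\mathcal S$ by arc length. Let $\tau=(\tau_1,\tau_2)$ be the right-hand unit tangent, or the left-hand one at a terminal point. It has bounded variation. Let $\rho$ be the sum of arc length, of the curvature measure $|d\tau|$, and of unit masses at the endpoints. The letter $C$ denotes constants depending only on $\mathcal S$ and $T$.

Let $D(\mathcal S)$ be the Banach space of Lipschitz functions $y$ on $\mathcal S$ whose derivative $y'$ has bounded variation. Define the measure $y''$ by $\int\varphi\,dy''=-\int\varphi'y'\,ds$ for all Lipschitz $\varphi$. It may thus have atoms at the endpoints. The operator

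$$Ly=-y''+y\,ds$$

is an isomorphism from $D(\mathcal S)$ onto $M(\mathcal S)$. Its inverse is given on each component by the Neumann or periodic Green function.

For $x\in\mathcal X$, introduce the atomic measure

$$b_x=\sum_{s\in\mathcal S:\ s_1=x_1}|\tau_1(s)|\,(s_2\wedge x_2)\,\delta_s+\sum_{s\in\mathcal S:\ s_2=x_2}|\tau_2(s)|\,(s_1\wedge x_1)\,\delta_s .$$

A direct calculation (see Appendix B) shows that $K(x,\cdot)\in D(\mathcal S)$ and

$$LK(x,\cdot)=b_x+R_x,\qquad \|b_x\|\le C,\qquad |R_x|\le C\rho, \tag{4}$$

where $b_x$ and $R_x$ are Borel kernels. On $M(\mathcal S)$ we then have $LK=A+R$, with

$$A\lambda=\int b_t\,\lambda(dt),\qquad R\lambda=\int R_t\,\lambda(dt).$$

**Theorem 2.1** (***Existence of weights***)

*Let $\mathcal S$ be a curve satisfying (G). Then $K$ is an isomorphism from $M(\mathcal S)$ onto $D(\mathcal S)$, and $\mathcal S$ is stable. The operators $A$ and $I+RA^{-1}$ are invertible on $M(\mathcal S)$, and*

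$$\lambda_x=A^{-1}\left(I+RA^{-1}\right)^{-1}(b_x+R_x). \tag{5}$$

**Remark 1 :** In [1], the predictor is written as $\sum_n\phi_n(x)\int\phi_n y\,d\mu$. Here $\mu$ is an auxiliary measure on $\mathcal S$, and the $\phi_n$ are the eigenfunctions of the covariance operator on $L^2(\mu)$, extended to $\mathcal X$. By (2), $\phi_n(x)=\int\phi_n\,d\lambda_x$. For every choice of $\mu$, the numbers $\phi_n(x)$ are thus the Fourier coefficients of one and the same finite measure. □

**Remark 2 :** We have $m_{K\nu}=K\nu$ for $\nu\in M(\mathcal S)$, and $D(\mathcal S)$ is dense in $C(\mathcal S)$. Hence, for every continuous $y$, the function $m_y$ is a weak solution of $\partial_1^2\partial_2^2F=0$ off $\mathcal S$, with $F=y$ on $\mathcal S$. Inequality (3) is a maximum principle for this solution. It requires no arithmetic condition on the curve. □

The proof rests on two lemmas. The first one is stated for any $N$. A *line* is a segment parallel to an axis which joins two opposite faces of $\mathcal X$. Let $\ell$ be a line in direction $k$, and let $m$ be a finite atomic measure on $\ell\cap\{t_k>0\}$. The *line potential* of $m$ is

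$$v(z)=\sum_t(z_k\wedge t_k)\,m(\{t\}),\qquad z\in\ell .$$

A *sign* of a real number $a$ is any $\sigma\in[-1,1]$ such that $\sigma a=|a|$. Finally, put

$$w(z)=\tfrac12\sum_i z_i(2T-z_i).$$

**Lemma 2.1**

*(i) If $\sigma(t)$ is a sign of $v(t)$ for each atom $t$ of $m$, then*

$$\int_\ell|v|\le\sum_t w(t)\,\sigma(t)\,m(\{t\}).$$

*(ii) Let $J\subset\ell$ be an open segment with center $t$ and half-length $r$, containing no atom other than $t$. Then $|m(\{t\})|\le4r^{-2}\int_J|v|$.*

The proof is in Appendix A. What matters is that the same function $w$ serves for all directions, so that the contributions of two lines can cancel where they cross.

**Lemma 2.2**

*Under (G), the operator $A$ is invertible on $M(\mathcal S)$.*

*Proof:* We identify finite atomic measures with summable functions. For such a measure $\alpha$ on $(0,T)^2$, put

$$V\alpha(z)=\sum_{t:\ t_1=z_1}(z_2\wedge t_2)\,\alpha(t),\qquad H\alpha(z)=\sum_{t:\ t_2=z_2}(z_1\wedge t_1)\,\alpha(t).$$

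These are the potentials of $\alpha$ on vertical and on horizontal lines. The operator $A$ preserves $\ell^1(\mathcal S)$, where it is given by $A\lambda=|\tau_1|V\lambda+|\tau_2|H\lambda$. We first prove that

$$\|\lambda\|\le C_0\,\|(\eta+A)\lambda\|\qquad\text{for all }\lambda\in\ell^1(\mathcal S)\text{ and }\eta>0, \tag{6}$$

with $C_0$ independent of $\eta$.

By (G) and compactness, there are $r>0$ and a partition $\mathcal S=\mathcal S_v\cup\mathcal S_h$ with the following property. If $s\in\mathcal S_v$, then $|\tau_1(s)|\ge r$, and the segment $s+[-r,r]e_2$ lies in $(0,T)^2$ and meets $\mathcal S$ only at $s$. The same holds on $\mathcal S_h$ with the indices exchanged.

Let $f=(\eta+A)\lambda$ and define

$$\alpha=\sum_{s\in\mathcal S_v}\frac{f(s)}{r|\tau_1(s)|}\left(2\delta_s-\delta_{s+re_2}-\delta_{s-re_2}\right),\qquad
\beta=\sum_{s\in\mathcal S_h}\frac{f(s)}{r|\tau_2(s)|}\left(2\delta_s-\delta_{s+re_1}-\delta_{s-re_1}\right).$$

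Then $\|\alpha\|+\|\beta\|\le4r^{-2}\|f\|$. The vertical potential of $2\delta_s-\delta_{s+re_2}-\delta_{s-re_2}$ is a tent of height $r$ supported by $s+[-r,r]e_2$. Hence $|\tau_1|V\alpha+|\tau_2|H\beta=f$ on $\mathcal S$. With $u=V(\lambda-\alpha)$ and $v=H(\lambda-\beta)$, we obtain

$$\eta\lambda=-|\tau_1|u-|\tau_2|v\quad\text{on }\mathcal S.$$

Using the convention $\operatorname{sgn}0=0$, it follows that

$$\eta\,(\operatorname{sgn}u+\operatorname{sgn}v)\,\lambda=-\left(|\tau_1u|+|\tau_2v|\right)(1+\operatorname{sgn}u\,\operatorname{sgn}v)\le0\quad\text{on }\mathcal S. \tag{7}$$

Apply lemma 2.1(i) to $u$ on every vertical line and to $v$ on every horizontal line, and add. Only countably many lines contribute, and the sums converge absolutely. By (7), the terms containing $\lambda$ have a non-positive sum. Therefore

$$\sum_{\ell\text{ vertical}}\int_\ell|u|+\sum_{\ell\text{ horizontal}}\int_\ell|v|\le\|w\|_\infty\left(\|\alpha\|+\|\beta\|\right)\le C\|f\|.$$

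The corresponding sums for $V\alpha$ and $H\beta$ are at most $T^2\|\alpha\|$ and $T^2\|\beta\|$. So the bound $C\|f\|$ also holds with $V\lambda$ and $H\lambda$ in place of $u$ and $v$.

Now apply lemma 2.1(ii) to $V\lambda$ at the points of $\mathcal S_v$, and to $H\lambda$ at the points of $\mathcal S_h$. On a given line, each point belongs to at most two of the segments used. This proves (6).

Let $\mathfrak A$ be the closed algebra of operators on $M(\mathcal S)$ generated by $I$ and $A$. Each $U\in\mathfrak A$ is given by a Borel kernel with atomic values, and $\|U\|=\sup_t\|U\delta_t\|$. For $\eta>\|A\|$, the operator $\eta+A$ is invertible in $\mathfrak A$. Whenever it is invertible in $\mathfrak A$ for some $\eta>0$, its inverse has norm at most $C_0$ by (6). Then $\eta'+A$ is invertible in $\mathfrak A$ for $|\eta'-\eta|<1/C_0$. Finitely many such steps lead to $\eta'=0$. ■

*Proof of theorem 2.1 :* Put $G=RA^{-1}$, so that $LK=(I+G)A$. By (4), $G$ maps the unit ball of $M(\mathcal S)$ into $\{g\rho:\ |g|\le C\}$. This set is weakly compact in $L^1(\rho)$.

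The product of two weakly compact operators on $L^1(\rho)$ is compact [10, section VI.8]. Hence $G^3$ is compact on $M(\mathcal S)$, and $I+G$ is invertible as soon as it is injective [10, section VII.4]. It is injective because $L$, $K$ and $A^{-1}$ are. Thus $LK$ is invertible on $M(\mathcal S)$. Formula (5) now solves (2), and (4) bounds its norm uniformly in $x$. ■

We turn to the converse. At each of its points, a curve has one or two *branches*. We say that the curve is in *general position* if:

- (a) it is a finite union of arcs along which both coordinates are strictly monotone;
- (b) whenever two branches meet and one of them has a horizontal or vertical half-tangent, the other has the opposite half-tangent.

No smoothness is assumed. Condition (b) is automatic for $C^1$ curves.

**Theorem 2.2** (***Characterization***)

*A curve in general position is stable if and only if it satisfies (G). In particular:*

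- *a $C^1$ curve satisfying (a) is stable if and only if its total curvature is finite;*
- *a simple polygon with no horizontal or vertical side is stable if and only if no vertex has its two sides in the same quadrant.*

**Remark 3 :** Some vertex of a triangle is extreme for both coordinates. So no triangle with three oblique sides is stable, whereas every ellipse is. A hypothesis of general position cannot be omitted. Indeed, a rectangle parallel to the axes violates (G), but it is stable: its predictors combine at most eight observations, with coefficients bounded by one. □

For any $N$ and any finite measure $\nu$ on $\mathcal X$, the function $K\nu$ is Lipschitz. By dominated convergence, its one-sided derivative in a direction $a$ is

$$D_aK\nu(z)=\sum_i\int\left(a_i^+\mathbf 1_{t_i>z_i}-a_i^-\mathbf 1_{t_i\ge z_i}\right)\prod_{j\ne i}(z_j\wedge t_j)\ \nu(dt). \tag{8}$$

Call $a$ a *limit direction* at $s\in\mathcal S$ if it is a limit of vectors $(s'-s)/|s'-s|$ with $s'\to s$ in $\mathcal S$. If $K\nu$ vanishes on $\mathcal S$, the Lipschitz property gives $D_aK\nu(s)=0$ for every limit direction.

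Return to $N=2$. For $q\in\{+,-\}^2$, let $Q_q(s)$ be the open quadrant $\{t:\ q_i(t_i-s_i)>0,\ i=1,2\}$. Under (a), each branch at $s$ lies, near $s$, in one such quadrant. We call this quadrant *occupied*. Put $h_x=K(\delta_x-\lambda_x)$, a function which vanishes on $\mathcal S$.

**Lemma 2.3**

*Let $\mathcal S$ be a stable curve in general position, and let $q^*$ be an occupied quadrant at $p\in\mathcal S$. Then there is a point $x$, as close to $p$ as we wish, such that*

$$\left(D_{q_1^*e_1}h_x(p),\ D_{q_2^*e_2}h_x(p)\right)\ne(0,0).$$

*Proof:* Assume that both derivatives vanish for all $x$ near $p$. Put $x_n=p+q_1^*e_1/n$ and $\nu_n=\delta_{x_n}-\lambda_{x_n}$. These measures are bounded and tend weak\* to $0$. All limits below are taken along one fixed free ultrafilter.

For $c\in(0,T)$, define the weak\* limits

$$\alpha_c^\pm=\lim\mathbf 1_{\pm(t_1-c)>0}\,\nu_n,\qquad \beta_c^\pm=\lim\mathbf 1_{\pm(t_2-c)>0}\,\nu_n .$$

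Since $\nu_n\to0$ and $x_n\to p$, the measure $\alpha_c^\pm$ is carried by the finite set $\mathcal S\cap\{t_1=c\}$. Likewise, $\beta^\pm_c$ is carried by $\mathcal S\cap\{t_2=c\}$.

Let $m^q(s)$ be the mass at $s$ of $\lim\mathbf 1_{Q_q(s)}\nu_n$. It is zero unless $q$ is occupied at $s$. Its modulus is at most the mass at $s$ of $\lim|\nu_n|$, so the family $(m^q(s))$ is summable. Near $s$, the set $\mathcal S\setminus\{s\}$ avoids the two lines through $s$. On the other hand, $x_n$ lies on the horizontal line through $p$. Consequently,

$$\alpha_{s_1}^{q_1}(\{s\})=\sum_{q_2}m^q(s)+\mathbf 1_{s=p,\ q_1=q_1^*},\qquad \beta_{s_2}^{q_2}(\{s\})=\sum_{q_1}m^q(s). \tag{9}$$

Let $V^\pm$ and $H^\pm$ be the line potentials of the measures $\alpha_c^\pm$ and $\beta_c^\pm$. Formula (8) and the convergence $\nu_n\to0$ give

$$V^\pm(s)=\lim D_{\pm e_1}h_{x_n}(s),\qquad H^\pm(s)=\lim D_{\pm e_2}h_{x_n}(s).$$

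Hence, for every limit direction $a$ of a branch lying in $Q_q(s)$,

$$|a_1|\,V^{q_1}(s)+|a_2|\,H^{q_2}(s)=0. \tag{10}$$

We claim that there are signs $\sigma^\pm(s)$ of $V^\pm(s)$ and $\tilde\sigma^\pm(s)$ of $H^\pm(s)$ such that

$$\sigma^{q_1}(s)+\tilde\sigma^{q_2}(s)=0\quad\text{for every occupied }q. \tag{11}$$

Relation (10) gives $V^{q_1}(s)H^{q_2}(s)\le0$. This settles the case of one occupied quadrant, and that of two opposite ones.

Suppose that two adjacent quadrants are occupied, say $(+,+)$ and $(+,-)$. If $V^+(s)\ne0$, take $\tilde\sigma^\pm(s)=-\sigma^+(s)$. Suppose that $V^+(s)=0$. By (b), neither branch has the half-tangent $e_1$, so each has a limit direction with $a_2\neq0$. Then (10) gives $H^\pm(s)=0$, and we take the three signs equal to zero. This proves the claim.

By assumption, $V^{q_1^*}(p)=H^{q_2^*}(p)=0$. The discussion above therefore allows the choice $\sigma^{q_1^*}(p)=0$.

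Apply lemma 2.1(i) to all the measures $\alpha_c^\pm$ and $\beta_c^\pm$, and add. By (9) and (11), the right-hand sides sum to zero. All the line potentials therefore vanish, and so do the measures. But (9) gives

$$\sum_\pm\alpha_{p_1}^\pm(\{p\})-\sum_\pm\beta_{p_2}^\pm(\{p\})=1,$$

a contradiction. ■

*Proof of theorem 2.2 :* Sufficiency is theorem 2.1. Let $\mathcal S$ be stable and consider a branch at $p$, lying in $Q_q(p)$. Take $h=h_x=K\nu$ as in lemma 2.3. By symmetry, we may suppose that $D_{q_2e_2}h(p)\ne0$. Put

$$g_1(z)=\int\mathbf 1_{t_1>z_1}(z_2\wedge t_2)\,\nu(dt),\qquad g_2(z)=\int\mathbf 1_{t_2>z_2}(z_1\wedge t_1)\,\nu(dt).$$

These are the right partial derivatives of $h$. As $z\to p$ in $Q_q(p)$, $g_2(z)$ tends to $q_2D_{q_2e_2}h(p)\neq0$. So, in a small square of this quadrant with corner $p$, the function $g_2$ has constant sign and is bounded away from zero.

In that square, $h$ has at most one zero on each vertical segment. Hence the quadrant contains only one branch, and this branch is the graph of a Lipschitz function $\varphi$. By (a), $\varphi$ is strictly monotone. The measure $\nu$ charges only countably many lines, so (8) gives

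$$\varphi'(u)=-\frac{g_1(u,\varphi(u))}{g_2(u,\varphi(u))}\quad\text{for almost every }u.$$

The numerator and the denominator are integrals, against $\nu$, of products of two bounded monotone functions of $u$. Both have bounded variation, and so has $\varphi'$. Thus every branch has a half-tangent at $p$, and its unit tangent has bounded variation near $p$. This proves (G) at endpoints.

If two branches meet at $p$, we have seen that they occupy different quadrants. Say that they lie on opposite sides of the vertical line through $p$. If neither half-tangent is vertical, (G) holds over the first axis. Otherwise (b) shows that the half-tangents are vertical and opposite, and (G) holds over the second axis. The two special cases follow at once. ■

In the plane, the Kriging equation forces the two line potentials to have opposite signs at a point of $\mathcal S$. In higher dimension it imposes this on every pair of directions, which leaves no room for a solution.

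**Theorem 2.3** (***Three or more parameters***)

*Let $N\ge3$ and let $\mathcal S\subset(0,T)^N$ be a compact $C^1$ hypersurface, possibly with boundary. Let $p\in\mathcal S\setminus\partial\mathcal S$ be a point where no component of the normal vanishes. Then, in some neighborhood of $p$, the points at which a Kriging weight exists form a meagre set. In particular, no nonempty compact $C^1$ hypersurface without boundary is stable.*

*Proof:* The last assertion follows by taking for $p$ a maximum point of $\sum_is_i$ on $\mathcal S$.

Let $n(s)$ be a normal at $s$, and put $I(s)=\{i:\ n_i(s)\ne0\}$. Let $\mathcal S^\circ$ be the set of points of $\mathcal S\setminus\partial\mathcal S$ near which $I$ is constant. It is open. It is also dense, since $I(s')\supset I(s)$ for $s'$ near $s$.

*Step 1: local relations.* Suppose that a weight $\lambda$ exists at $x\notin\mathcal S$, and put $\nu=\delta_x-\lambda$. For $J\subset\{1,\dots,N\}$, let $F_J(s)=\{t:\ t_j=s_j\text{ for }j\notin J\}$ and

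$$h_J(s)=\int_{F_J(s)}\prod_{i\in J}(s_i\wedge t_i)\ \nu(dt).$$

We write $h_i$ for $h_{\{i\}}$. Let $O$ be an open subset of $\mathcal S^\circ$ on which $I(s)=I$ is constant.

Suppose that $h_J=0$ on $O$ and that $J$ meets $I$. Near $s\in O$, the set $\mathcal S\cap F_J(s)$ is then a $C^1$ hypersurface of $F_J(s)$. Apply (8) in $F_J(s)$ to two opposite tangent vectors, and add. We get

$$\sum_{i\in J}|a_i|\,h_{J\setminus\{i\}}(s)=0\qquad\text{for all }a\in\mathbb R^J\text{ orthogonal to }n(s). \tag{12}$$

We know that $h_{\{1,\dots,N\}}=0$ on $O$. Taking $a=e_i$ for the indices $i\notin I$, one after the other, gives $h_I=0$ on $O$. For $J\subset I$, the choice $a=n_je_i-n_ie_j$ gives

$$\frac{h_{J\setminus\{i\}}}{|n_i|}+\frac{h_{J\setminus\{j\}}}{|n_j|}=0\qquad(i\ne j\text{ in }J).$$

Three or more numbers whose pairwise sums vanish are all zero. By downward induction, $h_J=0$ on $O$ for all $J\subset I$ with $|J|\ge2$. Applying (12) to the pairs then gives $|n_i|h_i+|n_j|h_j=0$ for $i\ne j$ in $I$. At each $s\in\mathcal S^\circ$ we conclude that

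$$h_i(s)h_j(s)\le0\ \text{ if }I(s)=\{i,j\},\qquad h_i(s)=0\text{ for all }i\in I(s)\ \text{ if }|I(s)|\ne2. \tag{13}$$

*Step 2: generic lines.* Let $\pi_k$ be the projection which forgets the $k$-th coordinate. We identify a line in direction $k$ with its image under $\pi_k$.

The compact set $\pi_k(\{n_k=0\}\cup\partial\mathcal S)$ is Lebesgue null by Sard's theorem, hence nowhere dense. On the rest of $\mathcal S$, the map $\pi_k$ is a local homeomorphism, so images and preimages of meagre sets are meagre. The following sets are therefore meagre:

$$E_k^0=\pi_k\left(\{n_k=0\}\cup(\mathcal S\setminus\mathcal S^\circ)\right),\qquad
E_k^{m+1}=E_k^m\cup\bigcup_j\pi_k\left\{s\in\mathcal S^\circ:\ j,k\in I(s),\ \pi_js\in E_j^m\right\}.$$

Let $\mathcal L$ consist, for each $k$, of the lines in direction $k$ outside $\bigcup_mE_k^m$. Such a line meets $\mathcal S$ transversally, at finitely many points, all in $\mathcal S^\circ$. If one line of $\mathcal L$ passes through $s\in\mathcal S$, then the lines of $\mathcal L$ through $s$ are exactly those with direction in $I(s)$. Finally, for $x$ outside a meagre set, $x\notin\mathcal S$ and the $N$ lines $\ell_1,\dots,\ell_N$ through $x$ belong to $\mathcal L$.

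*Step 3: contradiction.* Choose $r>0$ such that, for all $s\in\mathcal S$ near $p$ and all $k$, the segment $s+[-r,r]e_k$ lies in $(0,T)^N$ and meets $\mathcal S$ only at $s$. Let $x$ be close to $p$ and outside the meagre set of step 2. Suppose that a weight $\lambda$ exists at $x$.

The line $\ell_k$ meets $\mathcal S$ at a point $s^k$ near $p$, and $|I(s^k)|=N\ge3$. Write

$$x=(1-\theta_k)s^k+\theta_kz^k,\qquad z^k\in\ell_k,\quad|z^k-s^k|=r,\quad\theta_k>0 .$$

Then $\theta=\sum_k\theta_k$ tends to $0$ as $x\to p$.

For $\ell\in\mathcal L$, let $m_\ell$ be the restriction of $\nu$ to $\ell$, with one modification: on $\ell_k$, replace $\delta_x$ by $(1-\theta_k)\delta_{s^k}+\theta_k\delta_{z^k}$. This changes the line potential only strictly between $s^k$ and $z^k$. So, if $\ell$ has direction $k$, the potential $v_\ell$ of $m_\ell$ equals $h_k$ on $\ell\cap\mathcal S$.

By (13), we can choose opposite signs on the two lines through $s$ when $|I(s)|=2$, and zero signs at the other points of $\mathcal S$. Add the inequalities of lemma 2.1(i) over $\mathcal L$. Only the atoms at the points $z^k$ remain, so

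$$\sum_{\ell\in\mathcal L}\int_\ell|v_\ell|\le C\theta .$$

Now apply lemma 2.1(ii) at $s^1$ on two lines: on $\ell_1$, and on the line through $s^1$ in direction $2$, which does not contain $x$. We obtain

$$\left|1-\theta_1-\lambda(\{s^1\})\right|\le C r^{-2}\theta\qquad\text{and}\qquad\left|\lambda(\{s^1\})\right|\le Cr^{-2}\theta .$$

These two bounds are incompatible when $x$ is close enough to $p$. ■

**Remark 4 :** (Other covariances) Consider on a box the covariance $\prod_if_i(x_i\wedge x_i')\,g_i(x_i\vee x_i')$. Assume that $f_i,g_i$ are positive and $C^2$, and that $\psi_i=f_i/g_i$ has a positive derivative. The corresponding field is $\prod_ig_i(x_i)\,B_{(\psi_1(x_1),\dots,\psi_N(x_N))}$.

This change of coordinates preserves all our hypotheses, and the negative results only use points $x$ near $\mathcal S$. The three theorems therefore hold for these fields. They include the product exponential covariance $\exp(-\sum_i c_i|x_i-x_i'|)$, $c_i>0$, used in computer experiments. In particular, stationarity does not imply stability. This contradicts corollary 5 of the arXiv version of [4], where the criterion recalled in section 1 is tested on Dirac masses only. □

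## 3. Illustration: Conditioning on a Convex Curve

### 3.1. The atoms of the weights

Let $\mathcal S\subset(0,T)^2$ be a closed, strictly convex $C^1$ curve. It is stable by theorem 2.1. Let $\gamma_1s$ and $\gamma_2s$ be the other ends of the vertical and horizontal chords through $s$. The composition of these two involutions is the *chess billiard* map, which goes back to John [8]. Define

$$d(s)=|\tau_1(s)|\,s_2+|\tau_2(s)|\,s_1,\qquad \beta_x(s)=\frac{b_x(\{s\})}{d(s)},$$

$$Pf(s)=\frac{|\tau_1(s)|\,\big(s_2\wedge(\gamma_1s)_2\big)\,f(\gamma_1s)+|\tau_2(s)|\,\big(s_1\wedge(\gamma_2s)_1\big)\,f(\gamma_2s)}{d(s)} .$$

Since $P1\le1$, this is the transition operator of a killed random walk along the chords.

**Theorem 3.1**

*For all $x\in\mathcal X$ and $s\in\mathcal S$,*

$$\lambda_x(\{s\})=\sum_{k\ge0}(-1)^kP^k\beta_x(s), \tag{14}$$

*and the series converges geometrically, uniformly in $x$ and $s$.*

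*Proof:* Put $f(s)=\lambda_x(\{s\})$, and take the mass at $s$ in the equation $A\lambda_x+R\lambda_x=b_x+R_x$. The measure $\rho$ has no atom, and $\tau_i(s)=0$ exactly when $\gamma_is=s$. This gives

$$f+Pf=\beta_x. \tag{15}$$

Fix $s$ and suppose, for instance, that $\tau_1(s)\ne0$. The vertical chord through $s$ is then non-degenerate, and $P1<1$ at its upper end. The walk started at $s$ is either at that end or reaches it in one step with positive probability. So $P^21(s)<1$. The function $P^21$ is continuous, hence its maximum is less than $1$. Iterating (15) gives (14). ■

**Remark 5 :** On a strictly decreasing separation line there are no chords, and only the term $\beta_x$ remains. On the unit quarter-circle, $d=1$ and $|\tau_1(s)|=s_2$. At the point of abscissa $x_1$, we find $\beta_x=x_2\sqrt{1-x_1^2}$ when $x$ is below the curve, and $\beta_x=1-x_1^2$ when it is above. These are the coefficients obtained in [1, theorem 3.1]. □

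### 3.2. The ellipse case

Consider an ellipse

$$s(\theta)=\big(c_1+a_1\cos\theta,\ c_2+a_2\cos(\theta-\omega)\big),\qquad0<\omega<\pi,$$

contained in $(0,T)^2$. The two involutions are $\theta\mapsto-\theta$ and $\theta\mapsto2\omega-\theta$. The chess billiard map is the rotation by $2\omega$.

**Corollary 3.1**

*Assume that $\omega/\pi$ is irrational. For almost every $x$ inside the ellipse, the positive atoms of $\lambda_x$ are dense in $\mathcal S$, and so are its negative atoms.*

*Proof:* Let $s^0,s^1$ be the ends of the vertical chord through $x$. For almost every $x$, their orbit under $\gamma_1$ and $\gamma_2$ avoids the four extreme points of the ellipse and the ends of the horizontal chord through $x$. The orbit is then a chain of distinct points $(s^j)_{j\in\mathbb Z}$, along which the walk moves to each neighbor with positive probability. On this chain, $\beta_x$ is positive at $s^0$ and $s^1$, and zero elsewhere.

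By (15), the bounded sequence $u_j=(-1)^j\lambda_x(\{s^j\})$ is harmonic for the killed walk at all $j\notin\{0,1\}$. For $j\ge1$, $u_j$ is therefore $u_1$ times the probability of reaching $s^1$ from $s^j$, and this probability is positive. In the same way, $u_j$ is a positive multiple of $u_0$ for $j\le0$.

Since $\beta_x(s^0)>0$, the numbers $u_0$ and $u_1$ are not both zero. Hence one half of the chain carries non-zero atoms with alternating signs. Its even terms and its odd terms each form a half-orbit of an irrational rotation, so both are dense. ■

## Appendix A. Kato's inequality on a line

We prove lemma 2.1. Identify $\ell$ with $[0,T]$ and extend $v$ by a constant beyond $T$. Then $v(0)=0$ and $-v''=m$ on $(0,\infty)$. Along the line, $w\ge0$, $w''=-1$ and $w'(T)=0$.

Suppose first that $m$ has finite support. The function $u=|v|$ is piecewise affine. If $v(t)\ne0$, then $-u''(\{t\})=\sigma(t)m(\{t\})$. If $v(t)=0$, then

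$$-u''(\{t\})=-|v'(t+)|-|v'(t-)|\le-|m(\{t\})|.$$

So $-u''\le\sigma m$ on $(0,T]$. Two integrations by parts give

$$\sum_tw(t)\sigma(t)m(\{t\})\ge-\int_{(0,T]}w\,du''=w(0)\,u'(0+)+\int_0^Tu\ \ge\ \int_0^T|v| .$$

In general, let $v_n$ be the piecewise affine interpolant of $v$ at $0$, at $T$ and at the first $n$ atoms. It is the potential of a measure $m_n$, obtained by splitting each remaining atom between the two neighboring nodes and discarding any mass sent to $0$. Hence $\|m_n-m\|\to0$. Since $v_n=v$ at the nodes, the given signs remain admissible, once completed by a sign of $v(T)$. Passing to the limit proves (i).

An affine function with slope $c$ on an interval of length $r$ has $L^1$ norm at least $|c|r^2/4$. As $m(\{t\})$ is the difference between the slopes of $v$ on the two sides of $t$, (ii) follows. ■

## Appendix B. The covariance along a curve

We prove (4). Fix $c$ and let $Z=\{s\in\mathcal S:\ s_1=c\}$.

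On an open arc joining two points of $Z$, the function $\tau_1$ has integral zero. Its limits at the two ends are therefore bounded in modulus by its variation on that arc. Summing over the consecutive points of any finite subset of $Z$, we get

$$\sum_{s\in Z}\left(|\tau_1(s+)|+|\tau_1(s-)|\right)\le C, \tag{B.1}$$

uniformly in $c$, where a missing limit at an endpoint counts as zero. The same holds for the second coordinate. Hence $\|b_x\|\le C$.

Let $u(s)=s_1\wedge c$. Then $u'=\tau_1\mathbf 1_{s_1<c}$ almost everywhere. Differentiate this function on each of the countably many components of $\{s_1<c\}$. By (B.1), the resulting series converges in total variation. So $u''$ is the sum of $\mathbf 1_{s_1<c}\,d\tau_1$ and of atoms located in $Z$ or at endpoints of $\mathcal S$.

At a point $s\in Z$ which is not an endpoint, the atom is

$$\min(\tau_1(s+),0)-\max(\tau_1(s-),0).$$

It differs from $-|\tau_1(s)|$ by at most $|d\tau|(\{s\})$. The atoms at endpoints have modulus at most $1$. Therefore

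$$\Big|\,u''+\sum_{s\in Z}|\tau_1(s)|\,\delta_s\Big|\le C\rho .$$

Take $c=x_1$, and treat $v(s)=s_2\wedge x_2$ in the same way. Since $K(x,\cdot)=uv$, the rule $(uv)''=vu''+uv''+2u'v'\,ds$ gives (4).

It remains to check measurability. The Borel set $\{(x,s):\ s_i=x_i,\ \tau_i(s)\ne0\}$ has a countable section for each $x$. By the Lusin–Novikov theorem it is a countable union of Borel graphs, so $b_x$ is a Borel kernel. The map $x\mapsto LK(x,\cdot)$ is bounded and weak\* continuous, so $R_x$ is a Borel kernel too. The identity $LK=A+R$ follows from Fubini's theorem. ■
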